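\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}

\begin{document}
\title{The Exact Optimal Code Length for Secure Decentralized Pliable Index Coding with Circular Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure decentralized Pliable Index CODing (PICOD) with circular side information, each of $m$ users holds $s$ consecutive messages out of $m$. The users broadcast to one another, without shared keys. Each user must decode one new message, whose index is fixed by the code, and must learn nothing about any other individual message that it lacks. Liu and Tuninetti found the optimal length of \emph{linear} codes to within an additive constant. We remove both the gap and the linearity assumption. First, we show that their linearly infeasible cases are infeasible for all codes. Then we give the exact optimal length, in closed form, for every other pair $(m,s)$. The converse allows nonlinear, randomized and interactive encoding, as well as vanishing error and leakage. Linear codes attain it, in some cases by splitting the messages.
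\end{abstract}

\section{Introduction}

This paper determines how much communication is needed in secure decentralized pliable index coding when the side information is circular. We begin with the problems from which the model is built.

\paragraph*{Index Coding}
In Index Coding (IC)~\cite{ic}, a server broadcasts to users that already store some of its messages. Every user asks for a prescribed message, and one looks for the shortest broadcast that serves all of them.

\paragraph*{Pliable Index Coding}
In PICOD~\cite{picod}, a user accepts any message that it does not have. The choice of the decoded messages thus becomes part of the code design.

\paragraph*{Decentralized Problems}
When there is no server, the users transmit functions of what they store. For linear IC this at most doubles the length~\cite{embedded}. Decentralized PICOD was introduced in~\cite{dec}, where some optimal codes split the messages and have fractional length. The case in which every user wants every message is known as cooperative data exchange~\cite{cde,cw}.

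\paragraph*{Secure Centralized Problems}
IC with secrecy against the users themselves was studied in~\cite{privic}. Sasi and Rajan~\cite{sasi} designed PICOD schemes for circular side information in which every user decodes exactly one message. Liu and Tuninetti~\cite{priv} gave shorter schemes and converse bounds for this problem.

\paragraph*{Secure Decentralized Problems}
Liu and Tuninetti combined the two constraints in~\cite{sec} and proved a converse for linear codes. In~\cite{src}, the work closest to ours, they listed the cases with no linear solution and approached that converse to within an additive constant in the remaining cases. Among feasible cases, these works give the optimum over all codes only when $m-s$ divides $m$. The later work~\cite{target} treats a different model, with side information sets of unequal sizes.

{\bf Contributions:}
For the model of~\cite{sec,src} we (i) prove that the infeasible cases of~\cite{src} stay infeasible without linearity, and (ii) determine the information theoretically optimal length in every feasible case. The second result needs both a stronger converse and shorter codes.

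{\bf Paper Organization:}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Section~\ref{sec:structure} derives a combinatorial structure shared by all codes. Section~\ref{sec:inf} uses it to prove infeasibility. Section~\ref{sec:opt} proves the converse bounds and illustrates the schemes by examples. Section~\ref{sec:concl} concludes. The general schemes are in the Appendices.

\section{Problem formulation}
\label{sec:model}

Let $1\le s<m$ and $p:=m-s$, and write $[a:b]=\{a,\dots,b\}$. The messages $w_1,\dots,w_m$ are independent uniform strings of $\kappa$ bits, and $W_S=(w_i)_{i\in S}$. We let indices range over $\Z$, with $w_{i+m}=w_i$ for messages and $u_{x+m}=u_x$ for users. User $u_x$ knows the messages indexed by $A_x$ and misses those indexed by the \emph{window} $C_x$, where
\[
A_x=[x-s:x-1],\qquad C_x=[x:x+p-1].
\]

A code is a finite list $X=(X_1,X_2,\dots)$ of broadcast bit strings with fixed senders and lengths. If it has $\kappa\ell$ bits in total, its length is $\ell$. In~\cite{sec,src}, each string is a function of its sender's side information. We allow more: $X_\tau$ may be drawn from any conditional distribution given its sender's side information and the earlier strings $X_{<\tau}$. Our schemes do not use this extra freedom, so all results also hold in the original model.

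A code is \emph{valid} if there are fixed indices $d_x\in C_x$, with $d_{x+m}=d_x+m$, such that for all $x$
\begin{equation}
\label{eq:valid}
H(w_{d_x}\mid X,W_{A_x})=0,\qquad I(w_i;X,W_{A_x})=0\quad\text{for all } i\in C_x\setminus\{d_x\}.
\end{equation}
Let $\ell^\star$ be the infimum of the lengths of valid codes over all $\kappa$. A sequence of codes with $\kappa\to\infty$ is \emph{asymptotically valid} if the quantities in~\eqref{eq:valid} are $o(\kappa)$. By Fano's inequality, this covers a vanishing error probability.

\section{Main Contributions}
\label{sec:main}

It is known that $\ell^\star=m/s$ when $p\mid m$~\cite{sec}. For the other linearly feasible cases, the bounds stated in~\cite{src} on the optimal linear length are
\begin{equation}
\label{eq:old}
\frac{3m}{2s}\le\ell^\star_{\rm lin}\le\frac{3m}{2s}+3\quad(m>2s),\qquad\qquad 2\le\ell^\star_{\rm lin}\le 7\quad(m<2s).
\end{equation}

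We need two definitions. Write $m=2sq+e$ with $0\le e<2s$. In each of the following, use the first line that applies:
\[
\psi(e)=\begin{cases}
0,& e=0,\\
1,& 2\le e\le s/2\ \text{ or }\ e=2s/3,\\
2,& e\le s\ \text{ or }\ e=4s/3,\\
3,& e\le 2s-2,\\
4,& e=2s-1,
\end{cases}
\qquad
K=\begin{cases}
\fl{\frac{3m}{8}}-1,& p=4,\ m\equiv3 \pmod 8,\\[3pt]
\fl{\frac{3m}{2p}},& 3\le p\le5,\\[3pt]
\fl{\frac{m}{p+2}}+\fl{\frac{m+4}{p+2}},& p\ge6.
\end{cases}
\]

\begin{thm}[\bf Infeasibility for all codes]
\label{thm:inf}
Let $p\nmid m$. There is no valid code, and no asymptotically valid sequence of codes, if
\begin{enumerate}
\item $s\le2$; or
\item $s\in\{3,4\}$ and $m$ is odd; or
\item $p=2$.
\end{enumerate}
\end{thm}

\begin{thm}[\bf Exact optimal length]
\label{thm:main}
If $p\mid m$ then $\ell^\star=m/s$. If $p\nmid m$ and $(m,s)$ is not listed in Theorem~\ref{thm:inf}, then
\begin{equation}
\label{eq:main}
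\ell^\star=\begin{cases}
3q+\psi(e),& m>2s,\\
4,& m=2s-1,\\
15/4,& (m,s)=(10,6),\\
8/3,& m=8s/5,\\
3,& \text{all other cases with } 3s/2<m\le 2s-2,\\
2K/(K-1),& m<3s/2.
\end{cases}
\end{equation}
In every case $\ell^\star$ is attained by a deterministic, non-interactive, vector linear code. Every asymptotically valid sequence of codes has $\liminf\ell\ge\ell^\star$.
\end{thm}

\begin{cor}
\label{cor:scalar}
In every feasible case, the shortest scalar linear code over a large enough field of characteristic two has $\lceil\ell^\star\rceil$ transmissions.
\end{cor}

The list in Theorem~\ref{thm:inf} is the one found in~\cite{src} for linear codes. It was known to hold for all codes when $s=1$ or $p=2$~\cite{priv,sec}.

For $m<2s$ and $p\nmid m$, Theorem~\ref{thm:main} shows that the lower bound $2$ in~\eqref{eq:old} is never attained, although $\ell^\star\to2$ over the feasible cases as $m/p\to\infty$. For $m>2s$ and $s\ge6$, our codes are shorter than those of~\cite{src} when $3\le e\le s/2$ or $e\in\{2s/3,4s/3\}$. For the other residues, the lengths listed case by case in~\cite{src} turn out to be optimal, and the new part is the converse. Table~\ref{tab:cmp} gives some values.

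\begin{table}[ht]
\centering
\caption{Comparison for $m=26$, the size used in the examples of~\cite{src}.}
\label{tab:cmp}
\begin{tabular}{|l|ccccccc|}
\hline
$s$&6&10&11&16&18&19&20\\ \hline
Linear converse in~\eqref{eq:old}&13/2&39/10&39/11&2&2&2&2\\
Scheme of~\cite{src}&7&5&5&5&4&4&4\\
$\ell^\star$&7&5&4&3&5/2&5/2&12/5\\ \hline
\end{tabular}
\end{table}

\section{Structure of a Valid Code}
\label{sec:structure}

\subsection{Information measures}

For a set $S$ of indices, taken modulo $m$, define
\[
f(S)=\frac1\kappa I(W_S;X\mid W_{S^c}),\qquad
\phi_x(S)=\frac1\kappa\sum_{\tau\text{ sent by }u_x}I(W_S;X_\tau\mid X_{<\tau},W_{S^c}).
\]
The function $f$ is the usual polymatroid of IC converses; see, e.g.,~\cite{region}. Write $f(i|S)=f(S\cup\{i\})-f(S)$ and $h=f([1:m])$. Then $h\le\ell$, and the following properties hold.
\begin{enumerate}
\item[(P1)] $f(\emptyset)=0$, and $f(i|S)$ lies in $[0,1]$ and is nonincreasing in $S$.
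\item[(P2)] For $i\in C_x$, the value $f(i|C_x\setminus\{i\})$ is $1$ if $i=d_x$ and $0$ otherwise.
\item[(P3)] $f=\sum_{x=1}^m\phi_x$, each $\phi_x$ is nonnegative and nondecreasing, and $\phi_x(C_x)=0$.
\end{enumerate}
Indeed, independence gives $\kappa f(i|S)=I(w_i;X,W_{(S\cup\{i\})^c})$ for $i\notin S$. This implies (P1) and, with~\eqref{eq:valid}, (P2). The identity in (P3) is the chain rule. Each term of $\phi_x(S)$ equals $H(X_\tau|X_{<\tau},W_{S^c})-H(X_\tau|X_{<\tau},W_{[1:m]})$, which is nondecreasing in $S$ and vanishes at $S=C_x$.

Our converses bound $h$ using only (P1)--(P3). They therefore apply to asymptotically valid sequences as well. To see this, pass to a subsequence on which $\ell$ tends to its lower limit, the $d_x$ are constant, and the finitely many numbers $\phi_x(S)\in[0,m]$ converge. The limits satisfy (P1)--(P3).

The properties are preserved by the reflection $i\mapsto-i$, and ``by symmetry'' refers to this. Also, (P3) implies
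\begin{equation}
\label{eq:rigid}
S\subseteq S'\ \text{ and }\ f(S)=f(S')\quad\Longrightarrow\quad\phi_y(S)=\phi_y(S')\ \text{ for all }y.
\end{equation}

\subsection{Breaks, switches and blocks}

Call $x$ a \emph{break} if $d_x=x$. Call $x$ a \emph{switch} if it is not a break and $d_{x+1}\ne d_x$. Let $J_x=C_x\cap C_{x+1}=[x+1:x+p-1]$. Part (a) below is the argument of~\cite{priv,sec} in which a user mimics its neighbor.

\begin{lem}
\label{lem:step}
(a) $x$ is a break if and only if $d_{x+1}=x+p$.

(b) $f(C_x)$ has the same value $r\ge1$ for all $x$. Moreover, $f(J_x)=r-1$ at a break and $f(J_x)=r$ elsewhere.

(c) If $t$ is a switch, then $f(t|J_t\setminus\{d_{t+1}\})=f(t+p|J_t\setminus\{d_t\})=1$, and $r\ge2$.
\end{lem}
\begin{proof}
(a) Let $d_x=x$ and $i\in J_x$. Then $f(J_x\setminus\{i\})\ge f(C_x\setminus\{i\})-1=f(C_x)-1=f(J_x)$. Hence $f(i|C_{x+1}\setminus\{i\})=0$ for all $i\in J_x$, and $d_{x+1}=x+p$. The other direction follows by symmetry.

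(b) By (a) and (P2), $f(C_x)$ and $f(C_{x+1})$ both equal $f(J_x)+1$ at a break, and both equal $f(J_x)$ elsewhere. Also $r\ge1$ by (P2).

(c) The indices $d=d_t$ and $d'=d_{t+1}$ are distinct and lie in $J_t$. By (P1), (P2) and (b), $f(J_t\setminus\{d'\})=r-1$ and $f(C_t\setminus\{d'\})=r$. This is the first equality, and the second follows by symmetry. Finally, $r\ge f(d'|\emptyset)+f(d|\{d'\})=2$.
\end{proof}

If $x$ is not a break, then~\eqref{eq:rigid} gives
\begin{equation}
\label{eq:const}
\phi_y(C_x)=\phi_y(J_x)=\phi_y(C_{x+1})\quad\text{for all }y.
\end{equation}
Hence breaks exist, since otherwise $r=\sum_y\phi_y(C_y)=0$. List them as $\dots<b_0<b_1<\cdots$, with $b_{j+k}=b_j+m$. \emph{Block} $j$ consists of the users $u_x$ with $b_{j-1}<x\le b_j$.

The first user of block $j$ decodes index $b_{j-1}+p$, and the last decodes $b_j$. If $p\ge2$ these are different users, so $k\le m/2$. A block without a switch is called \emph{flat}. A flat block has $b_j=b_{j-1}+p$, so it contains exactly $p$ users.

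The next lemma is where decentralization enters. Its first inequality applies to whole blocks the observation of~\cite{dec} that a transmission is useless to its own sender.

\begin{lem}
\label{lem:dec}
(a) $k\ge2$, $h\ge rk/(k-1)$, and $r\le k-1$.

(b) Suppose that some block is flat and $r\ge2$. Then $m\le 2s$ and $k\ge4$. If $k=4$, then $h\ge3$.
\end{lem}
\begin{proof}
(a) Let $\Phi_i$ be the sum of the $\phi_y$ over block $i$. By~\eqref{eq:const}, $\Phi_i(C_x)$ has a common value $F_{ij}$ for all $x$ in block $j$, and $F_{jj}=0$. Thus
\begin{equation}
\label{eq:sender}
h\ge r+\Phi_j([1:m])\quad\text{for all }j.
\end{equation}
Summing over $j$ gives $(k-1)h\ge kr$, which proves the first two claims.

For $1\le j<k$, the numbers $F_{ij}-\Phi_i(J_{b_j})$, $i\in[1:k]$, are nonnegative and sum to $1$. Since $\Phi_i(J_{b_j})\le F_{i,j+1}$, we get
\[
\sum_{i=j+1}^kF_{ij}\le1+\sum_{i=j+2}^kF_{i,j+1}.
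\]
The left side equals $r$ for $j=1$. Chaining these inequalities gives $r\le k-1$.

(b) Let block $0$ be flat, so that all its users decode $d=b_0$. If $x$ and $x+1$ are in this block, then $f(x+p|J_x)=0$. Hence $f$ equals $r$ on the union of the block's windows, which is an interval of $2p-1$ indices. If $m>2s$, this interval covers all messages, so $h=r$. This contradicts (a).

For the same $x$, the function $f$ equals $r-1$ on $C_x\setminus\{d\}$, $J_x\setminus\{d\}$ and $C_{x+1}\setminus\{d\}$. By~\eqref{eq:rigid}, each $\Phi_i(C_x\setminus\{d\})$ is constant over the block. For the first user, $C_x\setminus\{d\}$ lies in a window of block $-1$. For the last user, it lies in a window of block $1$. So the constant is zero for $i=-1,0,1$.

The $k$ constants sum to $r-1\ge1$, and therefore $k\ge4$. If $k=4$, then $\Phi_2([1:m])\ge1$, and~\eqref{eq:sender} gives $h\ge3$.
\end{proof}

\subsection{Positions of the switches}

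In the rest of this section $p\nmid m$. Then not all blocks are flat, so a switch exists. Consequently $\rho:=\fl{r}$ satisfies $2\le\rho\le k-1$.

Call a list $i_1,\dots,i_n$ of indices in one window \emph{free} if $f(i_a|\{i_1,\dots,i_{a-1}\})=1$ for all $a$. A free list has at most $\rho$ entries. A break $b$ can be appended to a free list whose entries all lie in $J_b$.

\begin{lem}
\label{lem:pos}
(a) Every switch $t$ in block $j$ satisfies $b_{j-\rho}+p\le t\le b_{j+\rho-1}-p$.

(b) If $\rho=2$, every block with exactly $p$ users is flat.
\end{lem}
\begin{proof}
(a) Suppose $b_{j+\rho-1}<t+p$. By Lemma~\ref{lem:step}(c), the list $t+p,b_{j+\rho-1},\dots,b_j$ in $C_{t+1}$ is free. It has $\rho+1$ entries, which is impossible. The other bound follows by symmetry.

(b) Suppose $b_j=b_{j-1}+p$ and $t$ is the first switch of block $j$. Then $d_t=b_j\ne d_{t+1}$. So $t+p,b_j,d_{t+1}$ is a free list in $C_{t+1}$, a contradiction.
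\end{proof}

\begin{lem}
\label{lem:pattern}
If no block is flat, one can choose a switch $t_j$ in each block $j$, with $t_{j+k}=t_j+m$, so that for every $j$
\begin{equation}
\label{eq:alt}
\text{either}\quad t_{j+\rho-1}\ge t_j+p,\qquad\text{or}\quad t_{j+\rho-1}=b_{j-1}+p\ \text{ and }\ b_{j+\rho-1}=t_j+p.
\end{equation}
\end{lem}
\begin{proof}
Call $(t,t')$ \emph{close} if $t$ is a switch in some block $j$, $t'$ is a switch in block $j+\rho-1$, and $t'<t+p$. We claim that a close pair satisfies
\begin{equation}
\label{eq:close}
d_{t'+1}=t+p,\qquad d_t=t'.
\end{equation}
If the first equality fails, Lemma~\ref{lem:step}(c) gives $f(t'|\{t+p\})=1$. Then $t+p,t',b_{j+\rho-2},\dots,b_j$ is a free list with $\rho+1$ entries in $C_{t+1}$, which is impossible. The second equality follows by symmetry.

By~\eqref{eq:close}, each member of a close pair determines the other. A later switch in the block of $t$ would also be close to $t'$, so $t$ is the last switch of its block. Likewise, $t'$ is the first switch of its block.

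We next show that a block $j$ with several switches has one that belongs to no close pair. If there are three or more, take a middle one. Suppose there are exactly two, $t<\bar t$, and that $(t'',t)$ and $(\bar t,t')$ are both close. Then $t''+p=d_{t+1}=d_{\bar t}=t'>b_j$. But $t''$ is in block $j-\rho+1$, so Lemma~\ref{lem:pos}(a) gives $t''+p\le b_j$, a contradiction.

Choose such a switch, periodically, in every block with several switches. In the other blocks take the only switch. If $(t_j,t_{j+\rho-1})$ is not close, the first alternative holds. If it is close, both blocks have a single switch. Then $d_{t_j}=b_{j-1}+p$ and $d_{t_{j+\rho-1}+1}=b_{j+\rho-1}$, and~\eqref{eq:close} gives the second alternative.
\end{proof}

In the setting of Lemma~\ref{lem:pattern}, put $\alpha_j=b_{j+\rho-1}-t_j-p$ and $\beta_j=t_{j+\rho-1}-b_{j-1}-p$. By~\eqref{eq:alt}, these two integers are either both positive or both zero. With $n=k-\rho\ge1$, summing over a period gives
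\begin{equation}
\label{eq:slack}
0\le\sum_{j=1}^k(\alpha_j+\beta_j)=(2\rho-1)m-2kp=2ks-(2n+1)m.
\end{equation}

When $n=1$, condition~\eqref{eq:alt} for the index $j+1$ reads
\begin{equation}
\label{eq:alt1}
\text{either}\quad t_{j+1}-t_{j-1}\le s,\qquad\text{or}\quad b_j=t_{j-1}+s\ \text{ and }\ b_{j-1}=t_{j+1}-s.
\end{equation}
This can be expressed through the differences $\lambda_j=t_{j+1}-t_j$. In a cyclic integer sequence $(\lambda_1,\dots,\lambda_k)$, call the index $j$, and the pair $(\lambda_{j-1},\lambda_j)$, \emph{narrow} if $\lambda_{j-1}+\lambda_j\le s$ and \emph{wide} otherwise. Call the sequence \emph{admissible} if
\begin{itemize}
\item its terms lie in $[2:s-1]$ and sum to $m$, and
\item $\lambda_{j-1}+\lambda_j+\lambda_{j+1}=2s$ whenever $j$ and $j+1$ are both wide.
\end{itemize}
Since $t_j<b_j<t_{j+1}$, either alternative in~\eqref{eq:alt1} gives $2\le\lambda_j\le s-1$. If $j$ and $j+1$ are wide, then $t_{j-1}+s=b_j=t_{j+2}-s$. Thus \emph{a code with no flat block and $n=1$ yields an admissible sequence with $k\ge3$ terms}.

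\section{Proof of Theorem~\ref{thm:inf}}
\label{sec:inf}

\subsection{Case $p=2$}
Here $d_x\in\{x,x+1\}$. By Lemma~\ref{lem:step}(a), exactly one of $x-1$ and $x$ is a break. So $m$ is even, contrary to $p\nmid m$.

\subsection{Case $p\ge3$, $s\le4$}
Either $m>2s$, or $(m,s)=(7,4)$ and $k\le3$. In both cases Lemma~\ref{lem:dec}(b) excludes flat blocks. From~\eqref{eq:slack} and $m\ge2k$ we get $s\ge2n+1$. Hence $s\in\{3,4\}$ and $n=1$, so an admissible sequence exists.

If $s=3$, all its terms equal $2$. If $s=4$, the terms are $2$ or $3$. A term $3$ belongs to two wide pairs, so its neighbors are one $2$ and one $3$. The terms $3$ therefore come in pairs. In both cases $m$ is even, which proves Theorem~\ref{thm:inf}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:opt}

For each range of parameters we prove the converse here and refer to the Appendices for the general scheme. Except in the first subsection, $p\nmid m$, $p\ge3$ and $s\ge3$.

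\subsection{Case $p\mid m$: $\ell^\star=m/s$}
If there is a switch, then $h\ge2\ge m/s$. Otherwise $k=m/p$, and $h\ge k/(k-1)=m/s$. This extends the known converse to our model. The scheme of~\cite{dec,sec} is recalled in Appendix~\ref{app:exchange}.

\subsection{Case $m>2s$: $\ell^\star=3q+\psi(e)$}

\begin{lem}
\label{lem:adm}
An admissible sequence with $k\ge3$ terms has $k\ge3q+\psi(e)$.
\end{lem}
\begin{proof}
A \emph{triple} means three consecutive terms. Its sum is $2s$ if it contains no narrow pair, at most $2s-1$ if it contains one, and at most $2s-2$ if it contains two. So $3m\le2sk$. In particular $k\ge3q$, with equality only if $e=0$. If all pairs are wide, then $3m=2sk$. In that case $e\in\{0,2s/3,4s/3\}$ and $k=3q+\psi(e)$.

Now assume that a narrow pair exists. Three situations must be excluded.

\emph{1) $k=3q+1$, and $e>s/2$ or $e=1$.} A narrow pair contains a term that is at most $s/2$. The other terms form $q$ triples, so $e\le s/2$.

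To exclude $e=1$, cut the cycle at all narrow pairs into chains. Suppose that some union of consecutive chains has a number of terms congruent to $2$ modulo $3$. Then so does its complement. The cycle then splits into two narrow pairs and $q-1$ triples, so $m\le2sq$ and $e=0$. If there is no such union, exactly one chain has length congruent to $1$, and all other lengths are multiples of $3$. Then $m=2sq+\lambda_j$ for some $j$, and $e\ge2$.

\emph{2) $k=3q+2$ and $e>s$.} The cycle splits into a narrow pair and $q$ triples, so $e\le s$.

\emph{3) $k=3q+3$ and $e=2s-1$.} Every triple is part of a partition of the cycle into $q+1$ triples, so its sum is at least $2s-1$. As $2sk-3m=3$, exactly three triples contain a narrow pair, and each of them contains just one. But every narrow pair lies in exactly two triples, so this number must be even.
\end{proof}

By Lemma~\ref{lem:dec}(b), no block is flat. If $n=1$, then $r=k-1$ and $h\ge k\ge3q+\psi(e)$.

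If $n\ge2$, then~\eqref{eq:slack} and $m>2s$ give
\begin{equation}
\label{eq:nlarge}
h\ge\rho\ge\frac{(2n+1)m}{2s}-n\ge\frac{5m}{2s}-2=3q+2(q-1)+\frac{5e}{2s}.
\end{equation}
Here $\rho$ is an integer, and $\lceil5e/(2s)\rceil\ge\psi(e)$ for $e\ne1$. So the converse follows unless $q=e=1$.

In that last case $m=2s+1=2p-1$, and we need $h\ge5$. Now~\eqref{eq:nlarge} gives $\rho>n+1$. It therefore suffices to exclude $n=2$, $\rho=4$, $k=6$.

The differences $t_{j+3}-t_j$ and $t_{j+6}-t_{j+3}$ sum to $2p-1$. So the indices $j$ and $j+3$ always satisfy opposite alternatives of~\eqref{eq:alt}. Choose $j$ that satisfies the second alternative while $j+1$ satisfies the first. Then $j+4$ satisfies the second, and
\[
t_{j+1}+m=t_{j+7}=b_{j+3}+p=t_j+2p.
\]
Thus $t_{j+1}=t_j+1$, which leaves no room for $b_j$. This completes the converse. The schemes are in Appendices~\ref{app:large} and~\ref{app:pm}.

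\paragraph*{Case $m=26$, $s=11$}
An optimal code sends $w_1+w_4$, $w_5+w_{12}$, $w_{15}+w_{16}$ and $w_{19}+w_{20}+w_{23}+w_{26}$. The four supports are disjoint. In every window, exactly one of them has a single index.

\subsection{Case $m=2s-1$: $\ell^\star=4$}
Here $m=2p+1$ and $p\ge4$. Suppose first that block $0$ is flat. Then $b_{k-1}=b_0+p+1$, so $b_{k-2}\le b_0+p-1$. The list $b_{k-2},\dots,b_0$ in $C_{b_0}$ is free, and hence $r\ge k-1$. Lemma~\ref{lem:dec} gives $h\ge k\ge4$.

Now suppose that no block is flat. We may assume $\rho\le3$. By~\eqref{eq:slack}, $k\le2\rho-1$. If $k=2\rho-1$, then $\alpha_j+\beta_{j+\rho}=m-2p=1$ for all $j$. So the step $j\mapsto j+\rho$ always changes the alternative in~\eqref{eq:alt}. This is impossible, because $k$ is odd and $k$ steps return to the same index modulo $k$.

Thus $\rho+1\le k\le2\rho-2$. This forces $\rho=3$ and $k=4$, so $h\ge4$. The scheme is in Appendix~\ref{app:pm}.

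\subsection{Case $m<3s/2$: $\ell^\star=2K/(K-1)$}

\begin{lem}
\label{lem:K}
For all $m$ and $p\ge3$ with $p\nmid m$, if $\rho=2$ then $k\le K$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:pos}(a), three consecutive blocks whose middle block is not flat contain at least $2p$ users.

We divide the cycle of blocks into pieces. Suppose flat blocks exist. Join each flat block to the first zero, one or two blocks of the non-flat run that follows it, so that the rest of the run splits into pieces of three blocks. If there is no flat block, use the whole cycle as one piece and apply~\eqref{eq:slack}. In either case, a piece with $i$ blocks and $N$ users satisfies
\[
N=p\quad(i=1),\qquad N\ge p+2\quad(i=2),\qquad N\ge2pi/3\quad(i\ge3).
\]

Let $p\ge6$. Then $N\ge i(p+2)/2$ for all pieces, with an excess of at least $(p-6)/2$ if $i$ is odd. So $k=2a$ implies $m\ge a(p+2)$, and $k=2a+1$ implies $m+4\ge(a+1)(p+2)$. Both give $k\le K$.

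Let $p\le5$. Then $3N-2pi\ge0$ for all pieces, so $k\le\fl{3m/(2p)}$. If $p=4$ and $m\equiv3\pmod 8$, equality would mean $3m-8k=1$. Some piece would then have $3N-8i=1$. However, this quantity is $4$ for $i=1$, at least $2$ for $i=2$, and a multiple of $3$ for $i=3$. For the whole cycle it equals $\sum_j(\alpha_j+\beta_j)$, which is never $1$.
\end{proof}

In the present range $m>3p$, so $K\ge4$. If $\rho\ge3$, then $h\ge3>2K/(K-1)$. If $\rho=2$, then $h\ge2k/(k-1)\ge2K/(K-1)$. The scheme is in Appendix~\ref{app:small}.

\paragraph*{Case $m=26$, $s=20$}
Here $K=6$. Form the sums of the messages over the six sets
\[
\{2,3,5,7,8\},\quad\{6\},\quad\{12,13,15,16\},\quad\{14\},\quad\{20,21,23,26\},\quad\{22\}.
\]
Every user lacks two of these sums. One of them gives it a message, and the other gives it only a sum of several unknown messages. The users fall into six groups according to the pair of sums that they lack. Cut every sum into five parts, and let each group send two generic combinations of the parts that it knows. The length is $12/5$.

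\begin{rem}
The example shows the two layers of the schemes with fractional length. Security comes from the choice of the sums. The short length comes from exchanging the sums among as many groups as possible, and Lemma~\ref{lem:K} says how many groups there can be.
\end{rem}

\subsection{Case $3s/2<m\le2s-2$: $\ell^\star\in\{8/3,\,3,\,15/4\}$}
Here $2p+2\le m<3p$, so $K\le4$. Suppose $h<3$. By Lemmas~\ref{lem:dec} and~\ref{lem:K}, we have $\rho=2$, $k=4$ and $h\ge8/3$, and no block is flat.

Lemma~\ref{lem:pos}(a) gives $t_{j+4}\ge b_{j+2}+p\ge t_{j+1}+2p$. Since $m<3p$, it follows that $t_{j+1}<t_j+p$ for all $j$. So all $\alpha_j$ and $\beta_j$ vanish, and~\eqref{eq:slack} gives $3m=8p$, that is, $m=8s/5$. This proves the converse except for $(m,s)=(10,6)$.

For $(10,6)$, suppose $\rho=2$. Then $k=K=3$, no block is flat, and $n=1$. We obtain an admissible sequence of three terms with sum $10$. It has at most one wide pair, since two wide pairs would force the sum $12$. Hence it is $(4,2,4)$ up to rotation. At the wide index,~\eqref{eq:alt1} gives $b_j-b_{j-1}=4=p$. This contradicts Lemma~\ref{lem:pos}(b).

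So $r\ge3$. As $k\le m/2=5$, we get $h\ge15/4$. The schemes are in Appendix~\ref{app:mid}.

\paragraph*{Case $m=26$, $s=16$}
An optimal code sends $w_1+w_2+w_8$, $w_{10}+w_{12}+w_{16}+w_{17}$ and $w_{18}+w_{26}$.

\section{Conclusion}
\label{sec:concl}

We determined feasibility and the optimal length of secure decentralized PICOD with circular side information for all $(m,s)$. In this problem, nonlinearity, interaction and randomized encoding give no gain over vector linear codes. The converse relies on each user decoding exactly one message and on neighboring windows differing in one position. Users that decode several messages, and other side information structures, are not covered.

\appendices

\section{Case $m\ge2s+2$}
\label{app:large}

\subsection{From an admissible sequence to a code}
Take an admissible sequence with $k\ge3$ terms. Set $t_0=0$ and $t_{j+1}=t_j+\lambda_j$ for $j\in\Z$. Define
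\[
b_j=t_{j-1}+s\ \text{ if $j$ is wide},\qquad b_j=t_{j+2}-s\ \text{ if $j+1$ is wide},\qquad b_j=t_j+1\ \text{ otherwise}.
\]
By admissibility the first two rules agree when both apply, $t_j<b_j<t_{j+1}$, and~\eqref{eq:alt1} holds. Define the subsets of $\Z$
\[
L_j=\{b_j-s,\ t_{j+1}-s\},\qquad R_j=\{t_{j-1},\ b_{j-1}\},\qquad T_j=L_j\cup R_j.
\]
If $j$ is wide, then $L_j=R_j$. If $j$ is narrow, then $\max L_j\le\min R_j$. In both cases $L_j$ consists of the two smallest elements of $T_j$, and $R_j$ of the two largest. In particular $b_j-b_{j-1}<s$ and $T_j\subseteq A_{b_j}$. Moreover,
\begin{equation}
\label{eq:order}
\max L_j<\min T_{j+1},\qquad\max T_{j-1}<\min R_j.
\end{equation}
For $j\in[1:k]$, user $u_{b_j}$ sends the binary sum $\sum_{i\in T_j}w_i$. The length is $k$. This construction extends the scheme of~\cite{sec}, which uses three transmissions for every $2s$ users.

\subsection{Decodability}
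After renumbering the blocks, consider a user $u_x$ with $b_{-1}<x\le b_0$. The set $T_j$ can meet $C_x$ only if $b_{j-1}\ge x$ and $b_j<x+m$, which forces $1\le j\le k-1$. So the user obtains exactly the sums over $T_j\cap C_x$ for these $j$.

If $x>t_0$, then $T_1\cap C_x=\{b_0\}$. If $x\le t_0$, then $T_{k-1}\cap C_x=\{b_{-1}+p\}$, because $L_{k-1}=\{b_{-1}+p,t_0+p\}$. We take this single index as $d_x$.

\subsection{Security constraint}
Link two sets $T_j$ if they intersect, and call the union of a connected component a \emph{cluster}. The diameter of a cluster is its largest element minus its smallest.

\begin{lem}
\label{lem:secure}
If every cluster has diameter at most $p$, the code is valid.
\end{lem}
\begin{proof}
Let $i\in C_x$. By linearity, $w_i$ is independent of the view of $u_x$ unless there is $I\subseteq[1:k-1]$ such that the symmetric difference $D$ of the sets $T_j$, $j\in I$, satisfies $D\cap C_x=\{i\}$. Take a minimal such $I$. Its sets lie in one cluster, so $D$ cannot have elements on both sides of $C_x$.

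Let $j'=\min I$ and $j''=\max I$. By~\eqref{eq:order}, $D$ contains both $L_{j'}$ and $R_{j''}$. Neither of these two-element sets is contained in $C_x$.

If $D$ has no element to the right of $C_x$, then $t_{j''-1}<x$. Hence $I=\{1\}$ and $x>t_0$. If $D$ has no element to the left of $C_x$, then $t_{j'+1}\ge x+m$. Hence $I=\{k-1\}$ and $x\le t_0$. In both cases $i=d_x$.
\end{proof}

By~\eqref{eq:order}, a set $T_j$ with $j$ wide lies to the right of all earlier sets and to the left of all later ones. It is thus a cluster by itself, of diameter less than $s<p$. Every other cluster comes from within a run $j',\dots,j''$ of narrow indices, and its diameter is less than
\begin{equation}
\label{eq:diam}
s+\lambda_{j'}+\dots+\lambda_{j''-1}.
\end{equation}

\subsection{Choice of the sequence}
If $e=0$, repeat $(2,s-1,s-1)$ a total of $q$ times. If $e\in\{2s/3,4s/3\}$, take $3q+\psi(e)$ terms equal to $2s/3$. In these sequences all indices are wide, so Lemma~\ref{lem:secure} applies.

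For the other residues, take the first applicable base sequence below. Recall that $s\ge5$ whenever $m$ is odd.
\begin{center}
\begin{tabular}{|l|l|c|}
\hline
Condition&Base sequence&Sum $m_0$\\ \hline
$2\le e\le s/2$&$(e)$&$e$\\
$4\le e\le s$&$(2,e-2)$&$e$\\
$6\le e\le2s-2$&$(2,\mu,\mu')$ with $\mu,\mu'\in[2:s-2]$, $\mu+\mu'=e-2$&$e$\\
$e=2s-1$&$(2,s-2,2,s-3)$&$e$\\
$e=1$&$(2,s-2,2,s-3,2)$&$2s+1$\\
$e=3$, $s=5$&$(2,3,2,3,3)$&$13$\\ \hline
\end{tabular}
\end{center}
These lines cover all remaining feasible residues. Read cyclically, each base sequence has at most one wide pair, and its first term $\lambda$ belongs only to narrow pairs.

Put $(m-m_0)/(2s)$ copies of $(\lambda,s-1,s+1-\lambda)$ in front of the base sequence. The new pairs are wide, and any three terms joined by them sum to $2s$. The result is therefore admissible, and it has $3q+\psi(e)$ terms.

Suppose at least one copy is inserted. Each inserted term belongs to a wide pair, so the terms in~\eqref{eq:diam} are distinct terms of the base sequence. All diameters are then less than $s+m_0\le m-s=p$, as required.

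Since $m\ne2s+1$, the only case with no inserted copy is $(m,s)=(13,5)$. There the sets are
\[
\{-1,0,2\},\quad\{1,3,4\},\quad\{4,5,6\},\quad\{6,8,9\},\quad\{10,11\},
\]
and their translates by multiples of $13$. The largest cluster has diameter $8=p$, so Lemma~\ref{lem:secure} applies again.

\section{Case $m=2s\pm1$, $s\ge5$}
\label{app:pm}

We work over $\F_4$, with $\theta\in\F_4\setminus\{0,1\}$. Only some \emph{active} messages $v_1,v_2,\dots$ are encoded. They appear in this cyclic order, in two groups separated by two runs of $s-5$ idle messages each. Every transmission below spans at most four active messages and one idle run, so some user can compute it.

Call a set of active indices a \emph{null set} if it is the support of a vector in the kernel of the encoding map. If a user misses all the messages of a null set, then adding any multiple of that vector leaves its view unchanged. Each of those messages is then independent of its view.

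\subsection{Case $m=2s-1$}
The groups are $v_1,\dots,v_4$ and $v_5,\dots,v_9$. The four transmissions are
\[
v_8+v_1+v_2,\qquad v_2+v_3+v_4,\qquad v_4+v_5+v_6+v_7,\qquad v_6+\theta v_7+v_8+v_9.
\]
The sets $\{1,2,3\}$, $\{3,4,5\}$, $\{5,6,7\}$, $\{6,7,9\}$ and $\{8,9,1\}$ are null.

A window has $4+(s-5)$ indices. It contains either four cyclically consecutive active messages, or exactly $v_5,\dots,v_9$. In the latter case the user decodes $v_8$. Otherwise it decodes as follows.
\begin{center}
\begin{tabular}{|l|ccccccccc|}
\hline
First active index in the window&1&2&3&4&5&6&7&8&9\\
Decoded index&4&2&6&4&8&8&7&2&9\\ \hline
\end{tabular}
\end{center}
In every case the decoded message is the only unknown in one transmission. The other active indices of the window form a union of the listed null sets. So the code is valid.

\subsection{Case $m=2s+1$}
The groups are $v_1,\dots,v_6$ and $v_7,\dots,v_{11}$. The five transmissions are
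\begin{gather*}
v_{11}+v_2+v_3,\qquad v_3+v_4+v_5,\qquad v_5+v_6+v_7+v_8,\\
v_7+\theta v_8+v_9+v_{10},\qquad v_9+\theta v_{10}+v_{11}+v_1.
\end{gather*}
The sets $\{2,3,4\}$, $\{4,5,6\}$, $\{6,7,8\}$, $\{7,8,9,10\}$, $\{9,10,1\}$ and $\{11,1,2\}$ are null.

A window has $6+(s-5)$ indices. It contains either six cyclically consecutive active messages, or exactly $v_7,\dots,v_{11}$. In the latter case the user decodes $v_{11}$. Otherwise it decodes as follows.
\begin{center}
\begin{tabular}{|l|ccccccccccc|}
\hline
First active index in the window&1&2&3&4&5&6&7&8&9&10&11\\
Decoded index&1&7&3&9&5&11&11&8&3&10&5\\ \hline
\end{tabular}
\end{center}
The code is valid for the same two reasons as above.

\section{Exchanging Sums, and the Case $p\mid m$}
\label{app:exchange}

The remaining schemes start from binary sums $y_c$ of messages such that~\eqref{eq:valid} holds with $(y_c)_c$ in place of $X$. We call such sums \emph{safe}. A code is then valid if it is a function of the sums and lets every user recover all of them. Finding such a code is a cooperative data exchange problem~\cite{cde,cw}. We include the standard generic coding argument for the instance that we need.

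\begin{lem}
\label{lem:cde}
Let the users form $k\ge2$ nonempty groups. Suppose the users of group $j$ can compute all the safe sums outside a set $M_j$ of $\rho$ sums. Suppose also that
\begin{equation}
\label{eq:hall}
|\{i:S\not\subseteq M_i\}|\ge|S|(k-1)/\rho\quad\text{for all }j\text{ and all }S\subseteq M_j.
\end{equation}
Then there is a valid vector linear code of length $\rho k/(k-1)$. If moreover $|M_j\cup M_{j+1}|=\rho+1$ for all $j$, there is a valid scalar linear code of length $\rho+1$.
\end{lem}
\begin{proof}
Cut each sum into $k-1$ symbols of a field $\F$ of characteristic two. One user of each group $i$ sends $\rho$ combinations of the symbols of the sums outside $M_i$, with distinct indeterminates as coefficients.

Group $j$ receives $\rho(k-1)$ equations from the other groups, in as many unknowns. A set of unknowns that touches exactly the sums in $S$ has at most $|S|(k-1)$ members. By~\eqref{eq:hall}, at least that many equations involve it. Hall's theorem shows that the determinant is a nonzero polynomial. If $\F$ is large, one choice of the coefficients makes all $k$ determinants nonzero.

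For the scalar code, view each sum as one symbol of a large field $\F$. Choose vectors $z_c\in\F^{\rho+1}$, any $\rho+1$ of which are independent, and put $Z=\sum_cy_cz_c$. Let $H_j$ be the hyperplane spanned by the vectors of the sums in $M_j$. Group $j$ can compute $\xi_j(Z)$, where $\xi_j$ is a linear form with kernel $H_j$.

A vector in $H_j\cap H_{j+1}$ has the same expansion over $M_j$ as over $M_{j+1}$. So a vector in all the $H_j$ uses only sums in $\bigcap_jM_j$, and this set is empty by~\eqref{eq:hall}. Hence $\bigcap_jH_j=\{0\}$, and some $\rho+1$ of the values $\xi_j(Z)$ determine $Z$. Send these values. From $Z$, every group solves for its missing sums.
\end{proof}

For $p\mid m$, take as sums the $k=m/p$ messages $w_p,w_{2p},\dots,w_m$. Each window contains exactly one of them. Lemma~\ref{lem:cde} with $\rho=1$ gives the known length $k/(k-1)=m/s$.

Call a family of index sets modulo $m$ \emph{good} if every window meets exactly two of the sets, in disjoint parts, one of size one and the other of size at least two. The sums over the sets of a good family are safe. For $\rho=2$, condition~\eqref{eq:hall} says that the pairs $M_j$ are distinct and that each sum lies in at most $(k+1)/2$ of them.

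In all our uses of Lemma~\ref{lem:cde}, the sets $M_j$ of consecutive groups differ in one sum, and $\rho\le k-1$. So the scalar code exists, and its length is $\rho+1=\lceil\rho k/(k-1)\rceil$. The codes of Appendices~\ref{app:large} and~\ref{app:pm} are already scalar; the latter work over any field of characteristic two with $\theta\notin\{0,1\}$. Corollary~\ref{cor:scalar} thus follows together with Theorem~\ref{thm:main}.

\section{Case $3s/2<m\le2s-2$}
\label{app:mid}

\subsection{Case $(m,s)\ne(10,6)$: length $3$}
Let $g=m-2p+2$, so that $4\le g\le p+1$ and $s=g+p-2$. If $g\ne p$, use family (i) below. If $g=p$, then $m=3p-2$ and $p\ge5$, and we use family (ii).
\begin{align*}
\text{(i)}\quad&S_1=\{1,2,g\},&&S_2=\{p,p+2,s,s+1\},&&S_3=\{s+2,m\};\\
\text{(ii)}\quad&S_1=\{2,3,p+1\},&&S_2=\{p,p+3,2p-2,2p\},&&S_3=\{2p+1,m\}.
\end{align*}
Here and below, repeated entries of a set count once. Both families are good, as the next table shows. An entry $Q\to d$ means that, for $x\in Q$, the window $C_x$ meets exactly the two stated sets and the part of size one is $\{d\}$.
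\begin{center}
\begin{tabular}{|c|ll|ll|}
\hline
Sets met&\multicolumn{2}{c|}{Family (i)}&\multicolumn{2}{c|}{Family (ii)}\\ \hline
$S_1,S_2$&$[1:2]\to p$&$[3:g]\to g$&$[1:3]\to p$&$[4:p+1]\to p+1$\\
$S_2,S_3$&$[g+1:s]\to s+2$&$\{s+1\}\to s+1$&$[p+2:2p-2]\to2p+1$&$[2p-1:2p]\to2p$\\
$S_3,S_1$&$\{s+2\}\to m+1$&$[s+3:m]\to m$&$\{2p+1\}\to m+2$&$[2p+2:m]\to m$\\ \hline
\end{tabular}
\end{center}
Each set avoids some window, so the three sums can be sent directly.

\subsection{Case $m=8s/5$: length $8/3$}
Write $m=8a$ and $p=3a$. Take the four sets $\{2ja,(2j+1)a\}$, $j\in[0:3]$. Every window contains three consecutive multiples of $a$, so the family is good. The pairs $M_j$ are the four pairs of cyclically consecutive sets. Lemma~\ref{lem:cde} with $\rho=2$ and $k=4$ gives length $8/3$.

\subsection{Case $(m,s)=(10,6)$: length $15/4$}
Take $y_j=w_{2j}+w_{2j+1}+w_{2j+2}$, with $j$ modulo $5$. From these sums, $u_1$ obtains exactly $w_4$, $w_1+w_2$ and $w_2+w_3$. User $u_2$ obtains exactly $w_2$, $w_3+w_4$ and $w_4+w_5$. By shift invariance, the sums are safe.

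There are five groups, with $M_j=\{y_j,y_{j+1},y_{j+2}\}$. For $|S|=1,2,3$, the left side of~\eqref{eq:hall} is at least $2,3,4$, respectively. Lemma~\ref{lem:cde} with $\rho=3$ and $k=5$ gives length $15/4$.

\section{Case $m<3s/2$, $p\nmid m$}
\label{app:small}

Here $m>3p$ and $p\ge3$. We have $K=4$ if $m=3p+1$ and $p\ge4$, and $K\ge5$ otherwise.

\subsection{Case $m=3p+1$, $p\ge4$}
Take $S_1=\{1,2,p+1\}$, $S_2=\{p,p+2,p+3\}$, $S_3=\{2p+1,2p+2\}$ and $S_4=\{2p+3,m\}$. This family is good:
\begin{center}
\begin{tabular}{|c|ll|}
\hline
$S_1,S_2$&$[1:2]\to p$&$[3:p+1]\to p+1$\\
$S_2,S_3$&$\{p+2\}\to2p+1$&$\{p+3\}\to p+3$\\
$S_3,S_4$&$[p+4:2p+1]\to2p+3$&$\{2p+2\}\to2p+2$\\
$S_4,S_1$&$\{2p+3\}\to m+1$&$[2p+4:m]\to m$\\ \hline
\end{tabular}
\end{center}
Lemma~\ref{lem:cde} with $\rho=2$ and $k=4$ gives length $8/3$.

\subsection{Case $K\ge5$: the family of sets}
We divide the users into $k\ge5$ blocks $[b_{j-1}+1:b_j]$ of two kinds. A \emph{flat} block has $p$ users. A \emph{short} block has a marked point $t_j$ and two positive gaps, $t_j-b_{j-1}$ and $b_j-t_j$.

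A \emph{segment} is a flat block followed by at least one short block. The successive gaps of its short blocks are $g_1,g_2,g_3,g_1,g_2,g_3,\dots$, for some positive integers with $g_1+g_2+g_3=p$. In particular, short blocks have fewer than $p$ users. We build the cycle from segments. The only exception is $p=3$ with $m$ even, where we use $m/2$ short blocks with all gaps equal to $1$.

The family consists of the following sets. Each is assigned to an interval of blocks.
\begin{itemize}
\item If blocks $j$ and $j+1$ are short, take $\{b_{j-1}+p,t_j+p\}=\{t_{j+1},b_{j+1}\}$ and assign it to blocks $j,j+1$. The equality holds because three consecutive gaps sum to $p$.
\item If block $j$ is flat, take $\{b_j\}$ and assign it to block $j$. Also take
\[
U_j=\{b_{j-2}+p,\ t_{j-1}+p,\ b_j-1,\ b_j+1,\ t_{j+1},\ b_{j+1}\}
\]
and assign it to blocks $j-1,j,j+1$. Its entries are listed in nondecreasing order.
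\end{itemize}
A set assigned to blocks $i,\dots,i'$ has smallest element $b_{i-1}+p$ and largest element $b_{i'}$. So it meets no window of any other block. Each block has two sets assigned to it.

Let $x$ be in a short block $j$. One of the two sets has largest elements $t_j<b_j$. The other has smallest elements $b_{j-1}+p<t_j+p$. The sets are disjoint because $b_j<b_{j-1}+p$. The window $C_x$ contains $b_j$, $b_{j-1}+p$, and exactly one of $t_j$ and $t_j+p$. So it meets one set once and the other at least twice.

Let $x$ be in a flat block $j$. Then $C_x$ contains $b_j$, which is not in $U_j$. The first window of the block contains the two smallest elements of $U_j$, and the last window contains the two largest. All other windows of the block contain $b_j-1$ and $b_j+1$. Hence the family is good.

Use the blocks as groups in Lemma~\ref{lem:cde}. Each set is assigned to at most $3\le(k+1)/2$ blocks. The pair of a flat block contains a set assigned to no other block. The two sets of a short block $j$ are assigned within $[j-2:j]$ and $[j:j+2]$, and these intervals share only $j$ modulo $k$. So the pairs are distinct, and length $2k/(k-1)$ is achievable.

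\subsection{Case $K\ge5$: choice of the segments}
It remains to obtain $k=K$ blocks with $m$ users in total. A segment with $3\nu+1$ short blocks has $p+2p\nu+g_1+g_2$ users, and $g_1+g_2$ can be any value in $[2:p-1]$. Using $\sigma\ge1$ such segments, we obtain, for any $\nu\ge0$,
\begin{equation}
\label{eq:range}
k=2\sigma+3\nu\quad\text{whenever}\quad(p+2)\sigma\le m-2p\nu\le(2p-1)\sigma.
\end{equation}

\paragraph*{Case $p\ge6$}
Write $m=a(p+2)+c$ with $0\le c\le p+1$. If $c\le p-3$, then $K=2a$, and we take $(\sigma,\nu)=(a,0)$. Otherwise $K=2a+1$ with $a\ge2$, and we take $(\sigma,\nu)=(a-1,1)$. In the latter case $m-2p-(p+2)\sigma=c-p+2$ lies in $[0:3]$, and $3\le(p-3)\sigma$. So~\eqref{eq:range} applies in both cases.

\paragraph*{Case $3\le p\le5$}
For $p=3$ and even $m$, we already have $k=m/2=K$. Otherwise write $m=2pa+c$ with $0<c<2p$ and $c\ne p$.

If $c=1$, use a single segment with $3a-1$ short blocks and $g_1=1$. It has $2pa+1$ users and $3a=K$ blocks.

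For the other values of $c$, take $\sigma$ from the table below and $\nu=a+1-\sigma$.
\begin{center}
\begin{tabular}{|c|ccc|}
\hline
&$\sigma=1$&$\sigma=2$&$\sigma=3$\\ \hline
$p=3$&$c=5$&&\\
$p=4$&$c=6,7$&$c=5$&$c=2,3$\\
$p=5$&$c=7,8,9$&$c=4,6$&$c=1,2,3$\\ \hline
\end{tabular}
\end{center}
In every entry $K=3a+3-\sigma=2\sigma+3\nu$, and $K\ge5$ implies $\nu\ge0$. The inequalities in~\eqref{eq:range} hold as well. This completes the proof of Theorem~\ref{thm:main}.

\end{document}
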